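# The Limits of Hidden Convexity: Deep Wasserstein GANs and ReLU Networks Are Intractable in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized two-layer ReLU networks have convex reformulations of polynomial size whenever the data has fixed rank. Sahiner et al. (2022) used this fact to analyze Wasserstein GANs (WGANs) with two-layer discriminators, and conjectured that the analysis extends to deeper networks. We show that its tractability does not extend. For three layers and data in $\mathbb R^3$, three quantities are NP-hard to approximate within any constant factor: the value of the optimal discriminator, the value of the WGAN with a linear generator, and the optimal value of least-squares training with weight decay. No bound on the width is imposed. For every depth of at least three, including unbounded depth, and data in $\mathbb R^5$, the discriminator problem is strongly NP-hard. Moreover, on an explicit set of $n$ points, every semidefinite formulation of these networks has size $2^{\Omega(n^{1/13})}$. This last bound needs no complexity assumption.

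## 1 Introduction

A WGAN (Arjovsky et al., 2017) trains a generator $G_\theta$ against a discriminator $D$. Given real samples $\mathbf X$ and noise inputs $\mathbf Z$, the regularized problem is

$$p^*=\inf_\theta\ \sup_D\ \mathbf 1^\top D(\mathbf X)-\mathbf 1^\top D(G_\theta(\mathbf Z))+\mathcal R_g(\theta)-\mathcal R_d(D).\tag{1}$$

Sahiner et al. (2022) replaced a two-layer discriminator by an explicit constraint on the generated data. For ReLU activation, the constraint has one piece for each activation pattern of a single neuron. There are $n^{O(d)}$ patterns on $n$ points in $\mathbb R^d$, so the constraint is tractable in fixed dimension. The same count underlies the polynomial-time training of two-layer networks with weight decay (Pilanci & Ergen, 2020).

The central question about this *hidden convexity* is whether it survives depth, and Sahiner et al. close with the conjecture that it does. Convex programs for deeper networks are known, but their size is exponential in a hidden width. This might have been an artifact of the method, since with two layers it is precisely large width that makes training easy.

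We show that it is not an artifact. The conjecture is informal, and we refute its computational content: polynomial-time algorithms and polynomial-size convex programs for data of fixed rank. Table 1 summarizes the results.

**Table 1:** Norm-constrained ReLU discriminators of unrestricted width, in fixed dimension $d$. The first row was known.

| Depth | Exact value | Constant-factor approximation | Semidefinite formulation |
|---|---|---|---|
| 2 | time $n^{O(d)}$ | time $n^{O(d)}$ | size $n^{O(d)}$ |
| 3 | NP-hard, $d=3$ | NP-hard, $d=3$ | size $2^{n^{\Omega(1)}}$, $d=5$ |
| $4,5,\dots,\infty$ | NP-hard, $d=5$ | not settled here | size $2^{n^{\Omega(1)}}$, $d=5$ |

**Contributions.**

- We prove that three-layer WGANs, and three-layer regression with standard weight decay, are NP-hard to approximate within any constant in dimension three.
- We prove an unconditional lower bound on linear, second-order cone and semidefinite formulations at every depth of at least three.
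- We show that the exponential dependence on width in known three-layer convex programs is necessary under the Exponential Time Hypothesis (ETH).

### 1.1 Related Work

Ergen & Pilanci (2021; 2023) gave convex programs for sums of three-layer subnetworks. For rank $d$ and first hidden width $m_1$, they have size $n^{O(dm_1)}$. Wang et al. (2023) proved strong duality for deep parallel networks. The function classes used here go back to Neyshabur et al. (2015). Parkinson et al. (2024) and Nakhleh & Nowak (2026) study the effect of depth on such norm-bounded classes.

The closest hardness results use one of two features. The first is growing dimension, as in Bach (2017) and in the inapproximability result of Wang & Pilanci (2023) for two-layer weight decay. The second is a prescribed number of neurons, under which training is hard even in the plane (Froese & Hertrich, 2023; Bertschinger et al., 2023). We remove both features, which is the regime in which two-layer training is polynomial.

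We borrow three ideas. Gaps are amplified by parallel repetition (Raz, 1998). Training labels are computed without knowing a solution by the color-permutation trick of Goldreich et al. (1991). Formulation size is bounded by embedding the correlation polytope, following Fiorini et al. (2015) and Lee et al. (2015). The new ingredients are the embeddings into ReLU networks of fixed input dimension.

### 1.2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. An $L$-layer network is the scalar function

$$D(x)=\mathbf W_L(\cdots(\mathbf W_1x+\mathbf b_1)_+\cdots)_++b_L.$$

Widths are unrestricted unless stated, and biases are not regularized. The *path norm* is $\pi(D)=|\mathbf W_L|\cdots|\mathbf W_2|\,\mathbf r$, where absolute values are entrywise and $\mathbf r$ lists the Euclidean norms of the rows of $\mathbf W_1$. It satisfies

$$\pi(D)\le\prod_l\|\mathbf W_l\|_F\le\Big(\tfrac1L\sum_l\|\mathbf W_l\|_F^2\Big)^{L/2}.\tag{2}$$

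Networks with $\pi\le1$ compute the convex classes of 1-Lipschitz functions

$$\mathcal F_1=\{\langle u,\cdot\rangle+b:\|u\|\le1\},\qquad \mathcal F_{L+1}=\Big\{b+\sum_ja_j(f_j)_+:f_j\in\mathcal F_L,\ \sum_j|a_j|\le1\Big\}.$$

On any finite set these classes are nested, and we let $\mathcal F_\infty$ be their union.

**Discriminator value.** For $\mathbf X,\mathbf G\in\mathbb R^{n\times d}$, put

$$S(f)=\mathbf 1^\top f(\mathbf X)-\mathbf 1^\top f(\mathbf G),\qquad \Delta_L(\mathbf X,\mathbf G)=\sup_{f\in\mathcal F_L}S(f).$$

Repeated points are allowed, so every integer combination of point values whose coefficients sum to zero is such an $S$. Note that $\Delta_3=\sup_{f\in\mathcal F_2}|S(f_+)|$. Each $\pm f_+$ here can be realized at any depth $L\ge3$ with $\prod_l\|\mathbf W_l\|_F\le1$. Constraining this product instead of $\pi$ therefore gives a value between $\Delta_3$ and $\Delta_L$, and our hardness proofs cover it too.

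**Semidefinite formulations.** A convex set has a semidefinite formulation of size $s$ if it is a linear image of an affine section of the cone of $s\times s$ positive semidefinite matrices. Linear and second-order cone formulations are special cases. All proofs are in the Appendix.

## 2 Overview of Main Results

Our first result shows that a third layer rules out even coarse approximation.

**Theorem 2.1.** *Consider $n$ data points in $\mathbb Z^3$ with coordinates bounded by a polynomial in $n$. Each of the following is NP-hard to approximate within any constant factor:*

*(a) the discriminator value $\Delta_3(\mathbf X,\mathbf G)$;*

*(b) the WGAN value with a linear generator, $\inf_{\mathbf W\in\mathbb R^{3\times3}}\Delta_3(\mathbf X,\mathbf Z\mathbf W)$;*

*(c) for given rational labels $y_i$ and $\lambda>0$, the value*

$$\inf_D\ \sum_i(D(x_i)-y_i)^2+\lambda\sum_{l=1}^3\|\mathbf W_l\|_F^2$$

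*over three-layer networks of arbitrary width.*

*Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm approximates any of them within $2^{(\log n)^{1-\delta}}$, for any fixed $\delta>0$.*

With two layers, problem (c) is a second-order cone program of polynomial size. Our second result covers all greater depths, and addresses convex reformulation directly.

**Theorem 2.2.** *Let $L\in\{3,4,\dots,\infty\}$.*

*(a) For data in $\mathbb Q^5$ with polynomially bounded numerators and denominators, it is NP-hard to compute $\Delta_L(\mathbf X,\mathbf G)$ within additive error $1/5$.*

*(b) For infinitely many $n$ there is an explicit $\mathbf X\in\mathbb Q^{n\times5}$, independent of $L$, such that every semidefinite formulation of $\{f(\mathbf X):f\in\mathcal F_L\}$, or of its closure, has size $2^{\Omega(n^{1/13})}$.*

The same construction determines the price of width.

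**Corollary 2.1.** *Assume ETH. For no function $g$ can the value of three-layer discriminators with first hidden width $m_1$, on data in $\mathbb Q^5$, be computed within $1/5$ in time $g(m_1)\,n^{o(m_1)}$.*

Thus, at fixed rank, the exponent $O(m_1)$ in the programs of Ergen & Pilanci has the optimal order. Theorem 2.1(a,c) and Theorem 2.2(a) also hold for networks without biases, in one more dimension (Appendix A.3).

## 3 Deep Discriminator Duality

The duality step itself holds at every depth.

**Lemma 3.1.** *Suppose that there are equally many real and generated samples, and let $\mathcal R_d=\beta\,\pi(D)$ with $\beta>0$. For $L$-layer discriminators, problem (1) is*

$$p^*=\inf_\theta\mathcal R_g(\theta)\quad\text{s.t.}\quad\Delta_L(\mathbf X,G_\theta(\mathbf Z))\le\beta.$$

Depending on the activation, a two-layer constraint of this kind matches means, covariances or piecewise means (Sahiner et al., 2022). We now describe what deeper constraints can express.

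### 3.1 Three-Layer Discriminators Solve Additive Games

An *additive game* consists of a nonempty edge set $\mathcal E\subseteq[q]\times[q]$, an integer $H$, and for each edge $e$ a rational probability distribution $\mu_e$ with support $A_e\subseteq\{0,\dots,H-1\}$.

- The game is *complete* if there are jointly distributed random vectors $\phi,\psi\in\{0,\dots,H\}^q$ such that $\phi_s+\psi_t$ has law $\mu_e$ for every edge $e=(s,t)$.
- It is *$\varepsilon$-sound* if, for all $\phi,\psi\in\mathbb R^q$, at most $\varepsilon|\mathcal E|$ edges satisfy $\operatorname{dist}(\phi_s+\psi_t,A_e)<1$.

**Lemma 3.2.** *Given $r\ge1$ and a 3SAT formula of size $n_0$, one can construct in time $(rn_0)^{O(r)}$ an additive game with $q,H\le(rn_0)^{O(r)}$. It is complete if the formula is satisfiable and $2^{-r}$-sound otherwise.*

**Lemma 3.3.** *Given an additive game and $\varepsilon\in(0,1)$, one can construct samples $\mathbf X,\mathbf G\in\mathbb Z^{n\times3}$ with coordinates $n^{O(1)}$, labels $y$ on their points, and a number $V$, with $S(y)=V$ and $n\le2HV$. The time is polynomial in $q$, $H$, $1/\varepsilon$ and the size of the game. Moreover:*

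*(i) If the game is complete, then $\Delta_3\ge V/6$, and a three-layer network with $\sum_l\|\mathbf W_l\|_F^2\le13$ interpolates $y$.*

*(ii) If the game is $\varepsilon$-sound, then $\Delta_3\le2\varepsilon V$.*

The construction places many copies of the game in $\mathbb R^3$, so that a plane meeting more than three copies is nearly of the form $x_1=\text{const}$ or $x_2=\text{const}$. On a typical copy, a function in $\mathcal F_2$ is then close to a multiple of $x_3-\phi(x_1)-\psi(x_2)$. Second differences in $x_3$ detect where the next ReLU has its kink, and so read off $\phi_s+\psi_t$.

### 3.2 Discriminators of Every Depth Encode Boolean Correlations

Define

$$\mathcal Q_N=\operatorname{conv}\Big\{\frac{\mathbf 1_T\mathbf 1_T^\top}{2|T|}:\emptyset\ne T\subseteq[N]\Big\},$$

and let $\operatorname{dist}_1$ denote entrywise $\ell_1$ distance.

**Lemma 3.4.** *For each positive multiple $N$ of four, one can construct in polynomial time $O(N^2)$ points of $\mathbb Q^5$, positive integers $P,Q$, and linear functionals $\mathcal A,\mathcal B,(C_{ij})_{i,j\in[N]}$ of the values at these points. The functionals vanish on constants, and $Q\mathcal A$, $\mathcal B$, $C_{ij}$ have integer coefficients. All integers, numerators and denominators involved are $N^{O(1)}$. Moreover:*

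*(i) For each nonempty $T\subseteq[N]$, some $f_T\in\mathcal F_3$ with hidden widths $2|T|$ and $1$ has*

$$\mathcal A(f_T)=1,\qquad\mathcal B(f_T)=3,\qquad\mathbf C(f_T)=\mathbf 1_T\mathbf 1_T^\top/(2|T|).$$

*(ii) Every $f\in\mathcal F_\infty$ satisfies $\mathcal A(f)\le1$ and*

$$\operatorname{dist}_1(\mathbf C(f),\mathcal Q_N)\le P\,(3-\mathcal B(f))+P^2\sqrt{1-\mathcal A(f)}.\tag{3}$$

On the section $\mathcal A=1$, $\mathcal B=3$, three layers produce every matrix of $\mathcal Q_N$, and further layers produce no others.

## 4 Generator Parameterization and Hardness

By Lemma 3.1 and Theorem 2.1(a), it is hard to check whether a given generator output is feasible. Optimizing over the generator might still avoid the hard instances. The next lemma shows that this fails already for a linear generator with nine parameters.

**Lemma 4.1.** *Given $\mathbf X,\mathbf G\in\mathbb Z^{n\times3}$, one can append six integer points to each, obtaining $\mathbf X'$ and $\mathbf Z$, so that*

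$$\tfrac1{64}\Delta_3(\mathbf X,\mathbf G)\le\inf_{\mathbf W}\Delta_3(\mathbf X',\mathbf Z\mathbf W)\le\Delta_3(\mathbf X,\mathbf G).$$

*The new points have norm $O(1+\Sigma)$, where $\Sigma$ is the sum of the norms of the old points.*

Consequently, for any finite regularizer $\mathcal R_g$, one cannot decide in polynomial time whether $p^*$ is finite unless P = NP.

## 5 Conclusions

Fixed rank makes regularized ReLU networks tractable at two layers and at no greater depth. At three layers, WGAN training and weight-decay regression admit no constant-factor approximation unless P = NP. At every depth beyond two, polynomial-size semidefinite formulations do not exist.

These are worst-case results, and they leave room for guarantees on random or structured data. We have not settled dimension two, or NP-hardness of constant-factor approximation at depth four and above.

# Appendix

## A Overview of Main Results

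### A.1 Proof of Theorem 2.1

Apply Lemma 3.2, and then Lemma 3.3 with $\varepsilon=2^{-r}$. Satisfiable formulas give $\Delta_3\ge V/6$, and unsatisfiable ones give $\Delta_3\le2\varepsilon V$. This is a gap of $2^r/12$ for (a). Lemma 4.1 transfers it to (b), losing a factor of 64.

For (c), train on the distinct points of $\mathbf X$ and $\mathbf G$ with labels $y$ and $\lambda=\varepsilon/(64H^2)$. In the satisfiable case the value is at most $13\lambda$. In the unsatisfiable case, let $D$ be any network.

- If $|D-y|>1/(8H)$ at some point, the loss is at least $\lambda/\varepsilon$.
- Otherwise $S(D)\ge V-2n/(8H)\ge V/2$, so $\pi(D)\ge1/(4\varepsilon)$. By (2), $\sum_l\|\mathbf W_l\|_F^2\ge3(4\varepsilon)^{-2/3}\ge\varepsilon^{-2/3}$.

The value is therefore at least $\lambda\varepsilon^{-2/3}$.

All three gaps are $2^{\Omega(r)}$, and constant $r$ gives a polynomial-time reduction. For $r=\lceil\log^Cn_0\rceil$ the reduction is quasi-polynomial and $\log n=O(r^{1+1/C})$. Taking $C>1/\delta$ proves the last assertion. ∎

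### A.2 Proof of Theorem 2.2 and Corollary 2.1

**Part (a).** Take a graph on $[N]$ with adjacency matrix $\mathbf A$ and independence number $\alpha$. By adding vertices adjacent to all others, assume $4\mid N$. Put $\mathbf J=\mathbf 1\mathbf 1^\top-N\mathbf A$. If $T$ spans $m_T$ edges, then

$$\mathbf 1_T^\top\mathbf J\mathbf 1_T=|T|^2-2Nm_T\le|T|(|T|-m_T)\le\alpha|T|.$$

Hence $2\langle\mathbf J,\mathbf C\rangle\le\alpha$ on $\mathcal Q_N$. Set $K=2N^2P^4Q$, $K_0=K+6NP$, and

$$S(f)=2\langle\mathbf J,\mathbf C(f)\rangle+2NP\,\mathcal B(f)+K\mathcal A(f).$$

The coefficients of $S$ are polynomially bounded integers summing to zero, so they define samples of size $n=N^{O(1)}$. For an independent set $T$ we have $S(f_T)=K_0+|T|$.

For $f\in\mathcal F_\infty$, put $\delta=1-\mathcal A(f)$. Since $|J_{ij}|\le N$, inequality (3) gives

$$S(f)\le K_0+\alpha+2NP^2\sqrt\delta-K\delta\le K_0+\alpha+\tfrac12.$$

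Thus $K_0+\alpha\le\Delta_3\le\Delta_\infty\le K_0+\alpha+\frac12$, and an estimate within $1/5$ determines $\alpha$.

**The corollary.** With $m_1=2\kappa$, the value is at least $K_0+\kappa$ if $\alpha\ge\kappa$, and at most $K_0+\kappa-\frac12$ otherwise. Under ETH, deciding $\alpha\ge\kappa$ has no $g(\kappa)N^{o(\kappa)}$ algorithm (Chen et al., 2006).

**Part (b).** Let $\mathbf X$ be the $O(N^2)$ points of Lemma 3.4. Intersect the set in question with $\{\mathcal A=1,\mathcal B=3\}$ and apply $\mathbf C$. The image contains $\mathcal Q_N$ by (i) and convexity. It is contained in $\mathcal Q_N$ by (3), which passes to limits. A formulation of size $s$ therefore gives one of $\mathcal Q_N$.

Since $\mathcal Q_N$ is bounded, multiplying the right-hand sides of the affine equations by a new variable $\tau\ge0$ gives a formulation of $\operatorname{cone}(\mathcal Q_N)$ of size $s+1$. Now impose $C_{11}=1$ and $C_{1j}=C_{jj}$ for all $j$. What remains is $\operatorname{conv}\{\mathbf 1_T\mathbf 1_T^\top:1\in T\}$, which projects onto

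$$\operatorname{conv}\{zz^\top:z\in\{0,1\}^{N-1}\}.$$

Every semidefinite formulation of this polytope has size $2^{\Omega(N^{2/13})}$ (Lee et al., 2015). ∎

### A.3 Networks without Biases

Append a constant coordinate $H_0$ to every point. A bias-free network on the new points is a network with biases on the old ones, with no larger norms. All upper bounds on $S$ therefore persist.

The networks that we construct have polynomially bounded biases and no output bias. Their first-layer biases can be produced from the new coordinate, and their second-layer biases from one extra neuron that reads it. This adds $n^{O(1)}/H_0$ to the path norm and to the weight decay. Their outputs are nonnegative, so they pass unchanged through further layers. A polynomially large $H_0$ thus preserves the gaps in Theorem 2.1(a,c) and Theorem 2.2(a).

## B Deep Discriminator Duality

### B.1 Proof of Lemma 3.1

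Scaling the last layer by $t\ge0$ scales $S(D)-\beta\pi(D)$ by $t$. Its supremum is therefore $0$ if $\Delta_L\le\beta$, and $+\infty$ otherwise. ∎

### B.2 Proof of Lemma 3.2

There is a constant $c_0>0$ and a polynomial-time reduction from 3SAT to graphs with the following property (Petrank, 1994). Satisfiable formulas give 3-colorable graphs. For unsatisfiable formulas, every 3-coloring leaves at least a $c_0$ fraction of the edges monochromatic.

**A game over $\mathbb Z_3$.** Orient the edges, and choose an edge and one of its endpoints uniformly. The first player receives the endpoint and answers $g\in\mathbb Z_3$. The second receives the edge and answers $g'\in\mathbb Z_3$. At the tail they win if $g+g'=0$, and at the head if $g+g'\ne0$. A monochromatic edge fails one of its two tests, so unsatisfiable formulas give value at most $1-c_0/2$.

Raz (1998) shows that, for a bounded answer alphabet and value bounded away from one, the $\ell$-fold parallel repetition has value $2^{-\Omega(\ell)}$. Choose $\ell=O(r)$ so that this is at most $2^{-r-1}$. Number the questions of each player within $[q]$, and let $\mathcal E$ be the set of possible question pairs, on which the distribution is uniform. For each pair, acceptance depends only on $g+g'\in\mathbb Z_3^\ell$.

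**Encoding.** Put $B=12\ell$, $H=5B^\ell$, and $\kappa(g)=\sum_{j=1}^\ell g_jB^j$ with $g_j\in\{0,1,2\}$. Let $\mu_e$ be the law of $\kappa(g)+\kappa(g')$, where $(g,g')$ is uniform among the answers accepted on $e$.

**Completeness.** Given a proper coloring, the first player answers the color of the vertex, and the second answers minus the color of the tail. Permute the colors uniformly and independently in each of the $\ell$ coordinates. On every $e$, the answers are then uniform among the accepted pairs. Applying $\kappa$ gives $\phi$ and $\psi$.

**Soundness.** Given real $\phi,\psi$, draw $\omega$ uniformly from $[0,1)$. In coordinate $j$, let the players answer

$$\lfloor\phi_s/B^j+\omega\rfloor\qquad\text{and}\qquad-\lfloor-\psi_t/B^j+\omega\rfloor\pmod 3.$$

Suppose that $|\phi_s+\psi_t-\kappa(g)-\kappa(g')|<1$ for an accepted pair. Since $3\mid B$,

$$(\phi_s+\psi_t)/B^j=n_j+\delta_j,\qquad n_j\equiv g_j+g_j'\pmod3,\qquad|\delta_j|\le\frac4{B-1}+\frac1B\le\frac1{2\ell},$$

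for an integer $n_j$. The two answers sum to $n_j$ except with probability $|\delta_j|$. The players therefore win on this edge with probability at least $1/2$. In the unsatisfiable case, at most a $2^{-r}$ fraction of the edges can be of this kind. ∎

### B.3 Proof of Lemma 3.3

Set

$$m=|\mathcal E|,\qquad k=\lceil48q^2H^2/\varepsilon\rceil,\qquad V=k^2m,\qquad h=kqH,\qquad\rho=3qh.$$

**Centers.** Choose distinct integers $Y_1,\dots,Y_k\in[0,2k^5]$ in turn. Require that no point $(i,Y_j)$, $i\in[k]$, lies on an oblique line through two points of earlier rows. Each step excludes fewer than $2k^5$ values.

Next choose integers $Z_{ij}\in[0,2k^6]$ in turn, so that $(i,Y_j,Z_{ij})$ avoids every line through two earlier points and every non-vertical plane through three. Each step excludes at most $k^4+k^6$ values. Put

$$\gamma_{ij}=(\Gamma i,\Gamma Y_j,Z_{ij}),\qquad\Gamma=16k^9.$$

No three of these points are collinear, and a plane containing four of them has normal $e_1$ or $e_2$. Let $K=k^{O(1)}$ be an integer bound on their diameter, and put $\Lambda=10\rho k^2K^2$. *Site $(i,j)$* is the ball of radius $\rho$ about $\Lambda\gamma_{ij}$.

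**Claim.** *If a plane with unit normal $\nu$ meets four sites, then $\nu$ is within $k^{-2}$ of $\pm e_1$ or $\pm e_2$.*

Let $v_1,v_2,v_3$ be the differences from one of the four points $\gamma_{ij}$ to the other three. Then $|\langle\nu,v_l\rangle|\le\eta:=2\rho/\Lambda$. The integer $\det(v_1,v_2,v_3)$ has absolute value at most $3\eta K^2<1$, so the four points are coplanar. Hence $v_1\times v_2$ is a nonzero integer multiple of $e_1$ or $e_2$. Moreover,

$$\|\nu\times(v_1\times v_2)\|=\|\langle\nu,v_2\rangle v_1-\langle\nu,v_1\rangle v_2\|\le2\eta K.$$

So $\nu$ is within $3\eta K\le k^{-2}$ of a unit vector on that axis, which proves the claim.

**Samples and labels.** For each site, edge $e=(s,t)$ and integer $z\in[-1,H]$, define

$$p_{ije}(z)=\Lambda\gamma_{ij}+(hs,ht,z).$$

This point lies in its site. Define $\mathbf X$ and $\mathbf G$ through

$$S(F)=\sum_{i,j,e}\ \sum_{a\in A_e}\big[F(p_{ije}(a-1))-2F(p_{ije}(a))+F(p_{ije}(a+1))\big].$$

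Then $n\le2HV$, all coordinates are $k^{O(1)}\le n^{O(1)}$, and the coefficients in one site have total absolute value at most $4Hm$. We use the following identity.

> For real $g$ and $\theta$, the second difference of $z\mapsto(g(z-\theta))_+$ at $a$ equals $|g|\,(1-|a-\theta|)_+$.

Give $p_{ije}(z)$ the label $\mathbb E_{\theta\sim\mu_e}(z-\theta)_+$. By the identity, $S(y)=V$.

**Proof of (i).** For an outcome $(\phi,\psi)$, let

$$f(x)=(x_3+1)_+-1-\chi(x_1+kx_2)-\bar\phi(x_1)-\bar\psi(x_2),$$

where the three univariate functions are piecewise-linear interpolants, constant beyond their extreme knots.

- The function $\bar\phi$ takes the value $\phi_s$ at $\Lambda\Gamma i+hs$. It has $kq$ knots, at least $h$ apart. Each knot needs a ReLU with coefficient at most $2H/h=2/(kq)$ in absolute value.
- The function $\bar\psi$ takes the value $\psi_t$ at $\Lambda\Gamma Y_j+ht$, and obeys the same bounds.
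- The function $\chi$ equals $\Lambda Z_{ij}$ on the interval $\Lambda\Gamma(i+kY_j+[0,\frac12])$, which contains the projections of the samples in site $(i,j)$. It has $2k^2$ knots, with coefficients at most $4k^6/\Gamma$. Its contribution to the path norm is at most $2k^2\cdot(4k^6/\Gamma)\cdot2k=1$.

Thus $f/6\in\mathcal F_2$, and $f(p_{ije}(z))=z-\phi_s-\psi_t$. Since $\phi_s+\psi_t\in A_e$, we get $S(f_+)=V$ and $\Delta_3\ge V/6$. Also, $\mathbb Ef_+=y$ on the samples.

All outcomes $\omega$ use the same first-layer neurons. Normalize their weight vectors to unit length. Their coefficients $a_{\omega l}$ then satisfy $|a_{\omega l}|\le c_l$, for positive numbers $c_l$ with $\sum_lc_l\le6$. To realize $\mathbb Ef_+$, scale neuron $l$ by $\sqrt{c_l}$ and use one second-layer neuron for each outcome. Give it weights $\sqrt{\Pr(\omega)}\,a_{\omega l}/\sqrt{c_l}$, the corresponding bias, and output weight $\sqrt{\Pr(\omega)}$. The three squared Frobenius norms are at most $6$, $6$ and $1$.

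**Proof of (ii).** Let $f=b+\sum_la_l(\langle\nu_l,x\rangle+b_l)_+$, with unit vectors $\nu_l$ and $\sum_l|a_l|\le1$. Within each site, treat the neurons as follows.

- If the plane of a neuron misses the site, the neuron is affine there. Keep it.
- If the plane meets this site and at least three others, rotate $\nu_l$ to the axis given by the claim, keeping the preactivation at the center fixed. The error is at most $|a_l|\rho/k^2$.
- Otherwise, replace the neuron by its value at the center. The error is at most $|a_l|\rho$, and this occurs in at most three sites for each neuron.

The uniform errors, summed over all sites, are at most $4\rho$. In each site the resulting function has the form $gx_3+\phi(x_1)+\psi(x_2)$ with $|g|\le1$.

If $g=0$, its positive part contributes nothing to $S$. Otherwise it equals $g(z-\phi_s-\psi_t)$ at $p_{ije}(z)$, for some real vectors $\phi,\psi$. By the identity, each edge contributes a number in $[0,1]$, which is zero unless $\operatorname{dist}(\phi_s+\psi_t,A_e)<1$. Soundness bounds the contribution of the site by $\varepsilon m$. Hence

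$$|S(f_+)|\le\varepsilon k^2m+4Hm\cdot4\rho=\varepsilon V+48kq^2H^2m\le2\varepsilon V.\qquad∎$$

### B.4 Proof of Lemma 3.4

**Directions.** Identify $\mathbb R^5$ with $\mathbb R\times\mathbb C\times\mathbb C$, with the real inner product. Let $N=4k$, and identify $[N]$ with

$$\Omega=\Big\{\omega\,\frac{k+\mathrm ij}{k-\mathrm ij}:\ \omega^4=1,\ 0\le j<k\Big\}.$$

These are rational unit vectors at mutual angles of at least $1/k$. For distinct $\zeta,\xi\in\Omega$ we therefore have $1-\langle\zeta,\xi\rangle\in[4/N^2,2]$.

Let $E$ consist of a *row* $\zeta$ and a *column* $\zeta'$ for each $\zeta\in\Omega$. We call these two *twins*, and write $\bar e$ for the twin of $e$. Any row and any column are called *opposite*. Define

$$u_\zeta=\tfrac15(3,4\zeta,0),\quad u_{\zeta'}=\tfrac15(3,0,4\zeta),\quad p_\zeta=\tfrac54(0,\zeta,0),\quad p_{\zeta'}=\tfrac54(0,0,\zeta),\quad o=(\tfrac53,0,0).$$

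Each $u_e$ is a unit vector, and $\langle u_e,o\rangle=1$.

**The functional $\mathcal A$.** Put $\|z\|_\Omega=\max_{\zeta\in\Omega}\langle z,\zeta\rangle$, and for $w=(w_0,x,y)$ put

$$h(w)=\tfrac35(w_0)_++\tfrac15\sum_{\omega^4=1}\|x+\omega y\|_\Omega.$$

Then $h(u_e)=1$. Let $d_1,\dots,d_N$ be the edge vectors of the polygon $\operatorname{conv}\Omega$ in cyclic order, so that $\sum_j\langle z,d_j\rangle_+=2\|z\|_\Omega$. It follows that

$$h(w)=\sum_{v\in\mathcal V}\langle w,v\rangle_+,\qquad\mathcal V=\{(\tfrac35,0,0)\}\cup\{\tfrac1{10}(0,d_j,\bar\omega d_j):j\in[N],\ \omega^4=1\}.$$

Clearing denominators shows that every positive $\langle u_e,v\rangle$ is at least $1/Q$, where $Q=400k^6$. Set

$$\mathcal A(f)=\frac1Q\sum_{v\in\mathcal V}\big(f(2Qv)-f(Qv)\big).$$

**The functionals $\mathcal B$ and $\mathbf C$.** Let $M=3N^2$. For opposite $e,g$, consider the point

$$(R+\alpha)p_e+(R+\beta)p_g-Ro.$$

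Its inner products with $u_e$ and $u_g$ are $\alpha$ and $\beta$. By the separation of $\Omega$, its inner products with all the other vectors $u_{e'}$

- lie in $[-M,0]$ if $R=N^2$ and $\alpha,\beta\in\{0,1\}$;
- are at most $-M$ if $R=N^4$ and $\alpha,\beta\in\{-M,1,2\}$.

Write $f^+[\alpha_e,\beta_g]$ and $f^-[\alpha_e,\beta_g]$ for the values of $f-f(-Mo)$ at points of the first and second kind, respectively. Define $C_{\zeta\xi}(f)=f^+[1_\zeta,1_{\xi'}]$ and

$$\begin{aligned}\mathcal B(f)={}&f(3o)-f(2o)+\sum_{e\in E}\big(f^-[2_e,(-M)_{\bar e}]+f^-[1_e,1_{\bar e}]\big)\\&-3\sum_{(e,g)}f^+[1_e,0_g]-\sum_{\zeta,\xi}\big(f^+[1_\zeta,1_{\xi'}]-f^-[1_\zeta,1_{\xi'}]\big),\end{aligned}$$

where $(e,g)$ ranges over ordered opposite pairs.

**Proof of (i).** Take

$$f_T(x)=\frac1{2|T|}\Big(\sum_{\zeta\in T}\big(\langle u_\zeta,x\rangle_++\langle u_{\zeta'},x\rangle_+\big)-1\Big)_+.$$

At each point $Qv$, the inner sum is either zero or at least one. Hence $\mathcal A(f_T)$ is an average of values $h(u_e)$, and equals one. The inner products listed above give the stated $\mathbf C(f_T)$, and $\mathcal B(f_T)=1+(1+1)-0-0=3$.

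**Proof of (ii).** A *clipping tree* is a finite rooted tree in which each leaf $\lambda$ computes a linear function $\langle w_\lambda,x\rangle$. Each internal node sums its children and projects the sum onto a closed interval, possibly unbounded.

Up to an additive constant, every $f\in\mathcal F_\infty$ is computed by such a tree with $\sum_\lambda\|w_\lambda\|\le1$. This follows by induction, because $a(F+b)_+-ab$ equals $\max(aF,-ab)$ for $a>0$ and $\min(aF,-ab)$ for $a<0$. By adding a leaf below a node with interval $\{0\}$, we may assume that $\sum_\lambda\|w_\lambda\|=1$.

Projection is monotone and 1-Lipschitz, which gives the following property.

> **(T)** If the leaves change by $\delta_\lambda$, the root increases by at most $\sum_\lambda(\delta_\lambda)_+$. Leaves below a node whose output is unchanged may be omitted from this sum.

*Step 1: rounding the leaves.* We first show that every unit vector $w$ satisfies

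$$h(w)\le1,\qquad\min_e\|w-u_e\|=O\big(\sqrt{1-h(w)}\big),\tag{4}$$

with an absolute constant. Put $\varrho=(|x|^2+|y|^2)^{1/2}$ and $r_\omega=|x+\omega y|$, and let $\bar r$ be the mean of the four $r_\omega$. Their mean square is $\varrho^2$. Thus $\delta=1-h(w)$ is a sum of three nonnegative terms:

$$\delta=\big(1-\tfrac35(w_0)_+-\tfrac45\varrho\big)+\tfrac45(\varrho-\bar r)+\tfrac15\sum_\omega\big(r_\omega-\|x+\omega y\|_\Omega\big).$$

We may assume $\delta<1/5$, which forces $w_0>0$. The first term then equals $\frac12\|(w_0,\varrho)-(\frac35,\frac45)\|^2$. In particular, $\varrho$ is bounded below.

The second term controls $\frac14\sum_\omega(r_\omega-\varrho)^2=2\varrho(\varrho-\bar r)$. Hence $2\langle x,\omega y\rangle=r_\omega^2-\varrho^2=O(\sqrt\delta)$ for every $\omega$. It follows that $|x||y|=O(\sqrt\delta)$, so one of $x,y$ has size $O(\sqrt\delta)$. The third term gives $\zeta\in\Omega$ with

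$$|x+y-r_1\zeta|^2=2r_1\big(r_1-\|x+y\|_\Omega\big)=O(\delta).$$

Together these prove (4).

By (T), $\mathcal A(f)\le\sum_\lambda h(w_\lambda)\le1$. Replace each $w_\lambda$ by the nearest vector $\|w_\lambda\|u_e$, and call $e$ the *type* of the leaf. By (4) and Cauchy–Schwarz, the total displacement is $O(\sqrt{1-\mathcal A(f)})$. The new function $\tilde f$ therefore satisfies

$$|\mathcal B(f)-\mathcal B(\tilde f)|+\|\mathbf C(f)-\mathbf C(\tilde f)\|_1\le N^{O(1)}\sqrt{1-\mathcal A(f)}.\tag{5}$$

*Step 2: approximate identities.* Let $a_e$ be the total weight of the leaves of type $e$, so that $\sum_ea_e=1$. Feeding an independent variable $z_e$ to these leaves in place of $\langle u_e,x\rangle$ defines a nondecreasing function $\Phi$ on $\mathbb R^E$. Normalize it by $\Phi(-M\mathbf 1)=0$.

Write $[\alpha_e]$ and $[\alpha_e,\beta_g]$ for the inputs with the indicated coordinates and all others equal to $-M$. By monotonicity, $\tilde f^-[\cdot]\le\Phi[\cdot]\le\tilde f^+[\cdot]$ wherever these are defined. Hence $\epsilon:=3-\mathcal B(\tilde f)$ is at least the sum of all the terms

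$$\begin{gathered}1-\Phi(3\cdot\mathbf 1)+\Phi(2\cdot\mathbf 1),\qquad a_e-\Phi[2_e]+\Phi[1_e,0_{\bar e}],\qquad a_e-\Phi[1_e,1_{\bar e}]+\Phi[0_e,1_{\bar e}],\\ \Phi[1_e,0_g],\qquad\big|C_{\zeta\xi}(\tilde f)-\Phi[1_\zeta,1_{\xi'}]\big|.\end{gathered}$$

Each term is nonnegative, by (T) and monotonicity, so each is at most $\epsilon$. Write $\approx$ and $\lesssim$ for relations that hold up to an additive error $N^{O(1)}\epsilon$. For opposite $e,g$ we have

$$\Phi[2_e]\approx a_e\approx\Phi[1_e,1_{\bar e}],\qquad\Phi[1_e]\approx\Phi[1_e,0_g]\approx0,\qquad C_{\zeta\xi}(\tilde f)\approx\Phi[1_\zeta,1_{\xi'}].\tag{6}$$

*Step 3: removing upper endpoints.* Call a node *capped* if its output at $2\cdot\mathbf 1$ is the upper endpoint of its interval. Its output at $3\cdot\mathbf 1$ is then the same. By (T) and the first term above, the leaves below capped nodes have total weight at most $\epsilon$.

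Replace each maximal capped subtree by its constant value at $2\cdot\mathbf 1$. On $[-M,2]^E$ this changes $\Phi$ by at most $(M+2)\epsilon$, and it changes each $a_e$ by at most $\epsilon$. After renormalizing, (6) persists and $\sum_ea_e\approx1$. On this box, no remaining node reaches its upper endpoint.

Subtract from each node its value at $-M\mathbf 1$. A leaf of type $e$ now *emits* $\|w_\lambda\|(z_e+M)\ge0$. A node $v$ receiving a total $I_v$ outputs $(I_v-b_v)_+$, for some *capacity* $b_v\ge0$, and *absorbs* $\min(I_v,b_v)$. Thus

$$\Phi=\text{total emission}-\text{total absorption}.\tag{7}$$

The absorption at a node is a nondecreasing function of the emissions below it. By (7), additional emission raises the total absorption by at most the same amount. For a set of nodes $U$, write $b(U)=\sum_{v\in U}b_v$.

*Step 4: pair values measure intersections.* Let $U_e$ be the set of nodes with $I_v\ge b_v$ at $[2_e]$. Call a leaf of type $e$ *stray* if it has an ancestor outside $U_e$. That ancestor outputs zero at both $[1_e]$ and $[2_e]$. Since $\Phi[2_e]-\Phi[1_e]\approx a_e$, property (T) shows that the stray leaves have total weight $\approx0$.

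By (6) and (7), the total absorption is $\approx(M+1)a_e$ at both $[1_e]$ and $[2_e]$. Nodes outside $U_e$ receive emission only from stray leaves. Consequently,

$$b(U_e)\approx(M+1)a_e,\tag{8}$$

and the unused capacity of $U_e$ is $\approx0$ already at $[1_e]$.

At $[1_e,1_g]$, monotonicity shows that the unused capacity of $U_e\cup U_g$ is $\approx0$. The other nodes again receive emission only from stray leaves. By (7) and (8),

$$\Phi[1_e,1_g]\approx b(U_e)+b(U_g)-b(U_e\cup U_g)=b(U_e\cap U_g).\tag{9}$$

*Step 5: the shared capacity is small.* Let $e,g$ be opposite. At $[0_e,1_g]$, the total absorption is $\approx Ma_e+(M+1)a_g$. By (8), the nodes outside $U_g$ absorb $\gtrsim Ma_e$.

Now lower $z_g$ to $-M$. Only stray leaves of type $g$ lie below these nodes, so they still absorb $\gtrsim Ma_e$ at $[0_e]$. But $Ma_e$ is the entire emission at $[0_e]$. At this input, therefore, the total absorption is $\approx Ma_e$, the set $U_g$ absorbs $\approx0$, and so does the complement of $U_e$. Define

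$$B_e=U_e\cap\bigcup_{g\text{ opposite to }e}U_g.$$

Summing over the $N$ choices of $g$ shows that $U_e\setminus B_e$ absorbs $\approx Ma_e$ at $[0_e]$. With (8), this gives $b(B_e)\lesssim a_e$.

*Step 6: conclusion.* For opposite $e,g$ we have $U_e\cap U_g=B_e\cap B_g$. By (6) and (9),

$$b(B_\zeta\cap B_{\zeta'})\approx a_\zeta\approx a_{\zeta'}.$$

Step 5 then gives $b(B_\zeta\triangle B_{\zeta'})\approx0$. Hence

$$C_{\zeta\xi}(\tilde f)\approx C^*_{\zeta\xi}:=b(B_\zeta\cap B_\xi).$$

Writing $T_v=\{\zeta:v\in B_\zeta\}$, we have

$$\mathbf C^*=\sum_vb_v\mathbf 1_{T_v}\mathbf 1_{T_v}^\top,\qquad2\operatorname{tr}\mathbf C^*\approx\sum_ea_e\approx1.$$

So $\mathbf C^*$ is a matrix of $\mathcal Q_N$ multiplied by a scalar $\approx1$, and

$$\operatorname{dist}_1(\mathbf C(\tilde f),\mathcal Q_N)\le N^{O(1)}\big(3-\mathcal B(\tilde f)\big),\qquad 3-\mathcal B(\tilde f)\ge0.$$

None of the constants depends on the size or depth of the tree. Combining this with (5) proves (3), with $P=N^c$ for a sufficiently large absolute integer $c$. ∎

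## C Generator Parameterization and Hardness

### C.1 Proof of Lemma 4.1

Let $\Delta=\Delta_3(\mathbf X,\mathbf G)$, so that $\Delta\le\Sigma$. Let $\mathbf E$ be the sample containing $j$ copies of $e_j$, for $j=1,2,3$. Append $K\mathbf E$ to both samples, where $K$ is an integer of order $1+\Sigma$ with a sufficiently large constant. The choice $\mathbf W=\mathbf I$ gives the upper bound.

For the lower bound, write $\Delta'=\Delta_3(\mathbf X',\mathbf Z\mathbf W)$ and $\eta=\|\mathbf W-\mathbf I\|_2$.

**Case $\eta\le1/10$.** For a unit vector $v$, consider the neuron

$$x\mapsto\tfrac45\big(\langle e_j+v/4,x\rangle-K/2\big)_+.$$

It lies in $\mathcal F_2$. If $K\ge10\Sigma$, it is active at $Ke_j$ and $Ke_j\mathbf W$, and vanishes at all other points of $\mathbf X'$ and $\mathbf Z\mathbf W$. Choose $j$ with $\|e_j-e_j\mathbf W\|\ge\eta/\sqrt3$, and take $v$ parallel to this difference. For suitable signs of $v$ and of the neuron, we obtain $\Delta'\ge K\eta/9$.

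Discriminators are 1-Lipschitz, so also $\Delta'\ge\Delta-7K\eta$. Together these give $\Delta\le64\Delta'$.

**Case $\eta\ge1/10$.** The function $\mathbf W\mapsto\Delta_2(\mathbf E,\mathbf E\mathbf W)$ is continuous. It vanishes only at $\mathbf I$, because two-layer networks distinguish different finite multisets and the three multiplicities are distinct. Testing with single neurons shows that it is at least $\max_j\|e_j\mathbf W\|-6$.

By compactness, it is therefore at least $c\eta$ throughout this case, for an absolute constant $c>0$. By scaling, the appended points alone have discriminator value at least $cK\eta$. The old points change the value by at most $(1+\eta)\Sigma\le11\eta\Sigma$. For $K\ge21\Sigma/c$,

$$\Delta'\ge(cK-11\Sigma)\eta\ge\Sigma\ge\Delta.\qquad∎$$
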